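# Off-Policy Evaluation in Two-sided Markets with a Fixed Fleet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi et al. (2022) show that, under mean-field assumptions, the long-run value of a ride-sharing policy can be estimated at rate $(NT)^{-1/2}$ from $N$ regions randomized over $T$ periods. We ask what accuracy is possible when the fleet is fixed, so that a driver gained by one region is lost by another. In the standard closed queueing model with $M\ge N$ drivers, we determine the minimax risk up to constants, for every bounded-degree map and every $T$. It equals $\min\{1,\sqrt{t/(NT)}\}$, where $t$ decreases from the cover time of the map to its maximal hitting time as $T/M^2$ grows. If no region is saturated with drivers and the experiment is not too short, $t$ becomes the relaxation time. A single estimator without tuning parameters attains all these rates. On a planar map the risk is at least of order $T^{-1/2}$, however many regions there are.

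## 1. Introduction

A ride-sharing platform subsidizes some regions of a city in order to move supply towards demand. Shi et al. (2022) proposed to evaluate such policies by multi-agent reinforcement learning (MARL), with one agent per region. Each agent's density ratio and Q-function are learned from its own data and the averages of its neighbors. When these mean-field approximations are exact and $T\gg N$ up to complexity factors, the error is of order $(NT)^{-1/2}$. In effect, every region is a replicate.

Moving supply does not create it, however. This raises the question studied here: *if the number of drivers is fixed, how much can a randomized experiment reveal about the long-run value, and how does the answer depend on the map and the fleet?*

There are two challenges. First, small imbalances between neighbors accumulate over long distances, so drivers may eventually pile up in a region that looked ordinary during the experiment. Second, drivers compete for orders. The value therefore behaves sometimes like an average over regions and sometimes like a maximum.

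Later work relaxes the mean-field function (Dai et al., 2024), or studies clustered designs for states that evolve independently given the actions (Jia, Kallus and Yu, 2023). Farias et al. (2022) and Li et al. (2023) study interference through a shared state or queue. Closed queueing networks are a standard model of vehicle sharing, used mainly for optimization with known demand (Banerjee, Freund and Lykouris, 2022; Elmachtoub and Shi, 2026). The closest statistical results concern ranking on graphs, where resistances or spectral gaps bound the error of an entire score vector (Hendrickx, Olshevsky and Saligrama, 2020; Chen, 2023; Yang and Ma, 2026). Even a sharp bound for the vector would not determine the risk for our scalar value. To our knowledge, that risk has not been characterized.

We make four contributions. First, we find the minimax risk as a function of the map, the fleet size and the horizon (Theorem 1). Second, we find it for unsaturated markets, where the rate $(NT)^{-1/2}$ is attainable only on expanders (Theorem 2). Third, we show that averages of local statistics, including the mean-field estimators, can have constant bias at every radius below half the diameter (Proposition 1). Finally, the proofs supply two tools. One bounds the sensitivity of a closed network uniformly across the onset of a pile-up (Lemma 1). The other hides a peak as high as the Gaussian free field on any graph (Lemma 2).

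Section 2 gives the setup and Section 3 the method. Section 4 applies the results to particular maps, and Section 5 discusses limitations. Formal statements and proofs are in the appendix.

## 2. A fixed-fleet framework for MARL

The map is a connected graph $G$ on $N\ge3$ regions with degrees at most $\Delta$. There are $M\ge N$ drivers, and $S_{i,t}$ is the number in region $i$ at time $t$. During the period $[t,t+1)$, region $i$ receives a list $O_{i,t}$ of orders, each with an arrival time and a destination. If a driver is present when an order arrives, the driver moves at once to the destination. Otherwise the order is lost.

The actions $A_{i,t}$ are independent fair coins, independent of $\mathbf S_0$. We observe $\mathbf S_0$ and all actions and orders for $0\le t<T$. Given $\mathbf S_0$ and the actions, the lists are independent. The law of $O_{i,t}$ depends only on $i$ and the period-$t$ actions of $i$ and its neighbors.

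Fix a target policy $\boldsymbol\pi\in\{0,1\}^N$. A period is *on-target* for $i$ if $i$ and all its neighbors receive their target actions. In such a period, orders from $i$ to the regions $j$ form independent Poisson processes with unknown rates $\lambda_{ij}$. In other periods the law of the list is arbitrary. For a constant $B\ge400\Delta$, we assume the following.

**(A1)** $\lambda_{ij}\ge1/B$ whenever $i$ and $j$ are adjacent. Longer trips are allowed.

**(A2)** The positive solution $\rho$ of $\sum_j\rho_j\lambda_{ji}=\rho_i\sum_j\lambda_{ij}$, which is unique up to scale, satisfies $\max_i\rho_i\le B\min_i\rho_i$.

Under $\boldsymbol\pi$, the stationary law of the state is proportional to $\prod_i\rho_i^{s_i}$ on $\{\sum_is_i=M\}$ (Gordon and Newell, 1967). Let $Z_m(\rho)$ be the coefficient of $z^m$ in $\prod_i(1-\rho_iz)^{-1}$. The long-run order answering rate in region $i$ is then
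$$u_i(\rho)=\Pr(S_i>0)=\alpha(\rho)\rho_i,\qquad \alpha(\rho)=Z_{M-1}(\rho)/Z_M(\rho).$$
Thus (A2) says that the answering rates under the target policy are comparable. No reversibility is assumed.

The reward is $R_{i,t}=r_i\mathbb I(S_{i,t}>0)$, with known weights $r_i\ge0$ satisfying $N^{-1}\sum_ir_i^2\le1$. The long-run value of Shi et al. becomes
$$V(\boldsymbol\pi)=\frac1N\sum_{i=1}^Nr_iu_i(\rho)\in[0,1].$$
Their Markov and randomization assumptions hold, as does their mean-field condition on the reward. We do not impose their condition on the Q-function.

We call a market *unsaturated* if it also satisfies the following.

**(A3)** $u_i(\rho)\le1-1/B$ for every $i$.

Define
$$\mathcal R=\sup_r\inf_{\widehat V}\sup\mathbb E|\widehat V-V(\boldsymbol\pi)|,$$
where the inner supremum is over markets satisfying (A1) and (A2). Define $\mathcal R_{\rm un}$ in the same way with (A3) added. Throughout, $c$, $C$ and $\asymp$ involve positive constants depending only on $\Delta$ and $B$.

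## 3. Off-policy evaluation with a fixed fleet

### 3.1. The replay estimator

We estimate $\rho$ by sending one virtual driver through the recorded orders.

**Algorithm 1.**

1. For each region, join its on-target periods into one tape. Let $\ell$ be the length of the shortest tape. If $\ell=0$, return $0$.
2. Start the driver in any fixed region. Play that region's tape until an order appears, and move the driver to its destination. Continue in this way, resuming each tape where it was paused.
3. Stop when some tape has been played for time $\ell$. Let $\widehat\rho_i$ be the time played from tape $i$.
4. Return $\widehat V=N^{-1}\sum_ir_iu_i(\widehat\rho)$.

No part of a tape is reused, so the driver follows exactly the Markov chain with rates $\lambda_{ij}$. Simulation from stored transitions is an established idea (Wilson, 1996; Fonteneau et al., 2010; Mandel et al., 2016). The new issue is how the errors in $\widehat\rho$ pass through a fleet of $M$ competing drivers.

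### 3.2. Overview of the theory

Give each edge of $G$ unit resistance. Write $\Omega(i,j)$ for effective resistance and $\Omega_*$ for its maximum. The Gaussian free field $\eta$ is the centered Gaussian vector, zero at one region, with $\mathbb E(\eta_i-\eta_j)^2=\Omega(i,j)$. Put
$$\Gamma_k=\max_{1\le|U|\le k}\mathbb E\max_{i\in U}\eta_i,\qquad \kappa=2+\lfloor M^2\Omega_*/T\rfloor .$$

Theorem 1 states that
$$\mathcal R\asymp\min\{1,\Gamma_\kappa/\sqrt T\}.$$
The two extremes are classical quantities of simple random walk on $G$. The commute time identity gives $N\Gamma_2^2\asymp N\Omega_*\asymp t_{\rm hit}$, the maximal expected hitting time. Theorem 1.1 of Ding, Lee and Peres (2012) gives $N\Gamma_N^2\asymp t_{\rm cov}$, the expected time to visit every region.

The fleet size enters for the following reason. A region needs about $1/\epsilon$ drivers to come within $\epsilon$ of saturation. At accuracy $\epsilon$, only about $M\epsilon$ regions can therefore compete to be the site of a pile-up.

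Let $t_{\rm rel}$ be the reciprocal of the smallest positive eigenvalue of the Laplacian of $G$. Theorem 2 shows that $\mathcal R_{\rm un}\asymp\sqrt{t_{\rm rel}/(NT)}$ beyond an explicit horizon, which is at most $CN$.

## 4. Applications

Standard resistance and eigenvalue estimates give the following risks, each capped at one.

| Map | Unsaturated, $T\ge CN$ | General, $T\le M^2\Omega_*/N$ | General, $T>M^2\Omega_*$ |
|---|---|---|---|
| Any | $\sqrt{t_{\rm rel}/(NT)}$ | $\sqrt{t_{\rm cov}/(NT)}$ | $\sqrt{t_{\rm hit}/(NT)}$ |
| Path | $\sqrt{N/T}$ | $\sqrt{N/T}$ | $\sqrt{N/T}$ |
| Square grid | $1/\sqrt T$ | $(\log N)/\sqrt T$ | $\sqrt{(\log N)/T}$ |
| Expander | $1/\sqrt{NT}$ | $\sqrt{(\log N)/T}$ | $1/\sqrt T$ |

On the square grid, $\Gamma_k^2\asymp\log N\log k$ for $2\le k\le N$. The upper bound follows from $\Omega_*\asymp\log N$. The lower bound is Sudakov's inequality applied to $\lceil\sqrt k\rceil$ regions spaced $cN^{1/4}$ apart. Uniformly consistent evaluation is thus possible exactly when $T\gg\log^2N$, although a driver needs time of order $N$ to diffuse across the city. The unsaturated rate $T^{-1/2}$ also holds once $T\ge C\log^2N$.

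Every planar map of bounded degree has $t_{\rm rel}\ge cN$ (Spielman and Teng, 2007) and $t_{\rm cov}\ge cN\log^2N$ (Jonasson and Schramm, 2000). So when trips are local, no planar city gains worst-case accuracy from having more regions.

## 5. Discussion

The model assumes instantaneous trips, Poisson demand under a nondynamic target policy, and that unanswered orders are logged. We have not treated state-dependent policies, for which the product form generally fails. Theorem 1 covers every horizon, but the unsaturated risk remains open for horizons shorter than those in Theorem 2. Constants are not optimized, and we report no numerical study.

## Appendix A. Theoretical results

### A.1. Key lemmas

The first lemma describes how $\alpha$ responds to errors in $\rho$. Part (i) is classical mean-value analysis (Reiser and Lavenberg, 1980).

**Lemma 1.** Let $\rho_1\ge\dots\ge\rho_N>0$. Put $w_i=-\partial\log\alpha/\partial\log\rho_i$ and $v_i=u_i/(1-u_i)^2$, and let $q_i$ be the stationary mean of $S_i$.

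(i) The vector $w$ is a probability vector, and $q_i(1-u_i)=u_i(1-w_i)$. Moreover, $u_1\ge1/2$ and $u_j\le M/(M+j-1)$.

(ii) We have $w_i=\sum_{k\ge1}c_ku_i^k$, where the $c_k$ do not depend on $i$ and $0\le c_k\le72k/\sum_{j\ge3}v_j$. In particular, $w_i\le72v_i/\sum_{j\ge3}v_j$.

(iii) Let $\xi\in\mathbb R^N$ and $2\le k<N$, and put $\bar\xi_k=7200\sum_{j>k}v_j|\xi_j|/\sum_{j>k}v_j$. Suppose that $\bar\xi_k<k/(8M)$ and that $|\xi_j|\le(j-1)/(8M)$ for all $j>k$. Then
$$|\log\alpha(\rho e^\xi)-\log\alpha(\rho)|\le\max_{j\le k}|\xi_j|+\bar\xi_k .$$

For a function $g$ on the regions, define its downhill slope and its energy by
$$Dg(i)=\Big\{\sum_{j\sim i}(g_i-g_j)_+^2\Big\}^{1/2},\qquad\mathcal E(g)=\|Dg\|_2^2=\sum_{\text{edges }ij}(g_i-g_j)^2 .$$
Dirichlet's principle gives $(g_i-g_j)^2\le\Omega(i,j)\mathcal E(g)$.

**Lemma 2.** Let $k\ge2$ and $m=\lceil k^{1/4}\rceil$. There are regions $o,x_1,\dots,x_m$ and $[0,1]$-valued functions $\phi_1,\dots,\phi_m$, repetitions allowed, with $\phi_a(o)=0$, $\phi_a(x_a)=1$ and
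$$\frac1{m^2}\sum_{a,b}\exp\{c\,\Gamma_k^2\langle D\phi_a,D\phi_b\rangle\}\le C .$$

The last lemma adapts the blanket-time arguments of Kahn et al. (2000) and Ding, Lee and Peres (2012). Scale $\rho$ so that $1\le\rho_i\le B$, and put $L_i=\widehat\rho_i/\rho_i$. By construction, $\ell/B\le\max_iL_i\le\ell$.

**Lemma 3.** Conditionally on the actions, the following hold.

(i) For every set $U$ of regions and every $y\ge0$, with probability at least $1-2e^{-y^2}$,
$$\max_{i,j\in U}|L_i-L_j|\le C\sqrt\ell\,\big(\Gamma_{|U|}+y\sqrt{\Omega_*}\big).$$

(ii) If $\sum_ib_i=0$, then $\mathbb E(\sum_ib_iL_i)^2\le C(\ell+\Omega_*)\,t_{\rm rel}\|b\|_2^2$.

### A.2. Statistical performance guarantees

**Theorem 1 (general markets).** For every map $G$, every $M\ge N$ and every $T\ge1$,
$$\mathcal R\asymp\min\{1,\Gamma_\kappa/\sqrt T\}.$$

**Theorem 2 (unsaturated markets).** Suppose $N\le M\le BN/4$ and $T\ge C\Gamma_N^2$. Then
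$$c\sqrt{\frac{t_{\rm rel}}{NT}}\le\mathcal R_{\rm un}\le C\sqrt{\frac{t_{\rm rel}}{NT}}+\frac{C\Omega_*}{T}.$$

Algorithm 1 attains both upper bounds. Both lower bounds hold even if the experiment starts in stationarity.

The bounds in Theorem 2 match when also $T\ge N\Omega_*^2/t_{\rm rel}$. Both conditions on $T$ hold on every map once $T\ge CN$. Indeed, bounded degree implies $t_{\rm cov}\le CN^2$, and also $t_{\rm hit}\le CN\sqrt{t_{\rm rel}}$ (Oliveira and Peres, 2019).

## Appendix B. A family of hard markets

All the lower bounds use one construction. Fix $\rho^0\in[1,100]^N$. For a function $g$ on the regions, set
$$\lambda^g_{ij}=\frac{e^{-(g_i-g_j)_+}}{2\Delta\rho^0_i}\quad\text{for }j\sim i,$$
and $\lambda^g_{ij}=0$ otherwise. Detailed balance gives $\rho^g=\rho^0e^g$.

Let $P_i^g$ be the law of a one-period Poisson list with these rates. We have $\lambda^g_{ij}\le\lambda^0_{ij}$ and $\sum_j\lambda^0_{ij}\le1/2$, so the density $\Lambda_i^g=dP_i^g/dP_i^0$ is at most $e^{1/2}<2$. In *market $g$*, the list $O_{i,t}$ has law $P_i^g$ if $A_{i,t}=\pi_i$, and law $2P_i^0-P_i^g$ otherwise. In market $0$ the actions have no effect.

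Averaged over the actions, the lists are independent with laws $P_i^0$, whatever $g$ is. We draw $\mathbf S_0$ from the stationary law for $\lambda^0$. The experiment is then stationary in every market $g$.

The likelihood ratio of market $g$ to market $0$ is
$$\mathbb L_g=\prod_{i,t}\big[1\pm\{\Lambda_i^g(O_{i,t})-1\}\big],$$
with a plus sign when $A_{i,t}=\pi_i$. In market $0$ the signs are fair and independent of the lists. Hence $\mathbb E_0\mathbb L_g\mathbb L_{g'}=\prod_{i,t}\mathbb E_0\Lambda_i^g\Lambda_i^{g'}$. The Poisson likelihood formula and Cauchy–Schwarz give
$$\mathbb E_0\mathbb L_g\mathbb L_{g'}=\exp\Big\{T\sum_i\sum_{j\sim i}\frac{(\lambda^0_{ij}-\lambda^g_{ij})(\lambda^0_{ij}-\lambda^{g'}_{ij})}{\lambda^0_{ij}}\Big\}\le e^{T\langle Dg,Dg'\rangle}.\tag{1}$$

We combine (1) with the usual second-moment argument (see, e.g., Addario-Berry et al., 2010). Suppose a mixture of markets has a likelihood ratio with second moment at most $K$, and each of its markets satisfies $|V^g-V^0|\ge\delta$. Then
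$$\text{every estimator has maximal risk at least }\delta/(8K).\tag{2}$$
To see this, consider the event $|\widehat V-V^0|\ge\delta/2$. If its probability in market $0$ is at least $1/(4K)$, we are done. Otherwise Cauchy–Schwarz bounds its probability under the mixture by $1/2$, so the risk under the mixture is at least $\delta/4$.

## Appendix C. More on the mean-field approximation

**Proposition 1.** Let $N\ge10$, and let $G$ have diameter greater than $2d$, where $d\ge1$. Take $r_i\equiv1$. Suppose $\widetilde V=N^{-1}\sum_i\widetilde V_i$, where $\widetilde V_i$ is an integrable function of the states, actions and orders within distance $d$ of $i$. Then for every $T$, the absolute bias of $\widetilde V$ is at least $1/16$ in some market satisfying (A1) and (A2).

*Proof.* Choose $x,y$ at distance greater than $2d$. Take $\rho^0\equiv1$ and the four markets $g=(\log50)\mathbb I_J$ with $J\subseteq\{x,y\}$. Only the rates out of regions in $J$ are changed.

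The joint law of all states and orders is the same in the four markets. Given these, the events $A_{i,t}=\pi_i$ are independent with probabilities $\Lambda_i^g(O_{i,t})/2$. So the law of $\widetilde V_i$ depends only on the part of $J$ within distance $d$ of $i$. No such ball contains both $x$ and $y$. Therefore
$$\mathbb E_\emptyset\widetilde V-\mathbb E_x\widetilde V-\mathbb E_y\widetilde V+\mathbb E_{xy}\widetilde V=0 .$$
On the other hand, $V^\emptyset\ge1/2$ and $V^{xy}\ge0$, while $V^x,V^y\le1/50+1/N$. The same combination of the true values is thus at least $1/4$. ∎

The mean-field estimators of Shi et al., fitted region by region, have this form with $d=1$. There is no conflict with their theorems, which assume that the local density ratio or Q-function is estimated consistently.

## Appendix D. Proofs

### D.1. Proof of Lemma 1

**Step 1.** Let $f$ be the mass function of a sum of independent geometric variables $Y_i$ with $\Pr(Y_i\ge k)=u_i^k$. Then $f(m)\propto Z_m\alpha^m$, so $f(M)=f(M-1)$. A convolution of log-concave sequences is log-concave, so this common value is $\|f\|_\infty$.

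The mean number of drivers at $i$ in a fleet of size $m$ is
$$q_i(m)=\frac{\partial\log Z_m}{\partial\log\rho_i}=\sum_{k\ge1}u_i^k\frac{f(m-k)}{f(m)} .$$
Hence
$$w_i=q_i(M)-q_i(M-1)=\sum_{k\ge1}c_ku_i^k,\qquad c_k=\frac{f(M-k)-f(M-k-1)}{f(M)}\ge0,$$
and $\sum_iw_i=M-(M-1)=1$. The formula for $q_i(m)$ also gives $q_i(M)=u_i\{1+q_i(M-1)\}$, which is the identity in (i).

Since $w\ge0$, the function $\alpha$ is nonincreasing in each coordinate. Raising all coordinates to $\rho_1$ gives $u_1\ge M/(M+N-1)\ge1/2$. Lowering the first $j$ to $\rho_j$ and the rest to zero gives $u_j\le M/(M+j-1)$. This proves (i).

**Step 2.** Note that $\operatorname{Var}Y_i=v_i$. Deal the indices $1,\dots,N$ cyclically into three groups, so that $f=f_1*f_2*f_3$. The group variances satisfy
$$\sigma_1^2\ge\sigma_2^2\ge\sigma_3^2\ge\tfrac13\sum_{j\ge3}v_j .$$
The maximum of a log-concave mass function with variance $\sigma^2$ lies between $(1+12\sigma^2)^{-1/2}$ and $2(1+4\sigma^2)^{-1/2}$ (Bobkov, Marsiglietti and Melbourne, 2022, Theorem 1.1). As $f$ has variance at most $3\sigma_1^2$, we get $\|f_1\|_\infty\le6\|f\|_\infty$.

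Write $\nabla$ for the first difference on $\mathbb Z$. By unimodality, $\|\nabla f_l\|_1=2\|f_l\|_\infty\le2/\sigma_l$. Therefore
$$\|\nabla^2f\|_\infty\le\|f_1\|_\infty\|\nabla f_2\|_1\|\nabla f_3\|_1\le\frac{72\|f\|_\infty}{\sum_{j\ge3}v_j}.$$
Since $c_0=0$, summing $k$ second differences bounds $c_k$. Finally, $\sum_kku_i^k=v_i$. This proves (ii).

**Step 3.** Put $d_j=-\log u_j$. By (i), $d_j\ge(j-1)/(2M)$. For $s\in[0,1]$, multiply $\rho_j$ by $e^{s\xi_j}$ for $j>k$ only. Let $a(s)$ be the resulting change in $\log\alpha$, and let $d_j(s)$ and $v_j(s)$ be the perturbed quantities.

As long as $|a(s)|\le k/(8M)$, we have for $j>k$
$$|d_j(s)-d_j|\le\frac{j-1}{4M}\le\min\{d_j/2,\,1/4\}.$$
Now $v=1/\{4\sinh^2(d/2)\}$ satisfies $|\partial\log v/\partial d|\le1+2/d$. So $v_j(s)$ is within a factor $e^{9/4}<10$ of $v_j$ for $j>k$. Similarly, $d_1(s),d_2(s)\le d_{k+1}+k/(8M)$ gives $v_1(s),v_2(s)\ge v_{k+1}/10$.

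The sum of the $v_j(s)$ with any two terms removed is therefore at least $\sum_{j>k}v_j/10$. By (ii), $|a'(s)|\le\bar\xi_k<k/(8M)$. By continuity the restriction on $a(s)$ holds on all of $[0,1]$, and $|a(1)|\le\bar\xi_k$. Changing the first $k$ coordinates then moves $\log\alpha$ by at most $\max_{j\le k}|\xi_j|$, because $w$ is a probability vector. ∎

### D.2. Proof of Lemma 2

We first compare resistance to a set with resistance to single points. We then use chaining to bound $\Gamma_k$ by such resistances, and turn each term of the bound into one layer of a peak. The use of Foster's theorem in this setting follows Ding, Lee and Peres (2012).

**Step 1.** Write $\Omega(x,H)$ for the effective resistance from $x$ to a set $H$. We claim that every nonempty $H$ has a superset $H^+$ with $|H^+|\le2|H|-1$ and
$$\min_{y\in H^+}\Omega(x,y)\le4\,\Omega(x,H)\quad\text{for all }x.\tag{3}$$

Start from $H$ and examine the other regions in increasing order of $\Omega(x,H)$. Add $x$ if $\Omega(x,y)>4\Omega(x,H)$ for every $y$ already present. Then (3) holds. Because of the ordering, each added $x$ satisfies $\Omega(x,y)>4\Omega(x,H)$ for *all* other $y\in H^+$.

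Reduce the network to $H^+$ by taking the Schur complement of the Laplacian. This preserves effective resistances and gives conductances $c_{xy}\ge0$. For an added $x$,
$$\sum_{y\ne x}c_{xy}=1/\Omega(x,H^+\setminus\{x\})\ge1/\Omega(x,H).$$
Foster's theorem states that $\sum_x\sum_{y\ne x}c_{xy}\Omega(x,y)=2(|H^+|-1)$. Each added region contributes at least 4 to the left side. Thus $4(|H^+|-|H|)\le2(|H^+|-1)$, proving the claim.

**Step 2.** Let $U$ attain $\Gamma_k$, and pin $\eta$ at some $o\in U$. Let $\mu$ be the law of the maximizer of $\eta$ on $U$. Put $N_n=2^{2^n-1}$, and let $n_*\ge1$ be the first $n$ with $N_n\ge k$. For any sets $H_n\ni o$ with $|H_n|\le N_n$, define
$$\Phi(x)=\sum_{0\le n<n_*}2^{n/2}\sqrt{\Omega(x,H_n)} .$$
We claim that
$$\mu\{x:\Phi(x)\ge\Gamma_k/40\}\ge1/50.\tag{4}$$

Use the nets $K_n=H_n^+$ for $n<n_*$, and $K_{n_*}=U$. Then $K_0=\{o\}$ and $|K_n|\le2^{2^n}$. By a union bound, except with probability $\sum_{n\ge1}(4e^{-8})^{2^n}<10^{-5}$,
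$$\eta_y-\eta_z\le4\cdot2^{n/2}\sqrt{\Omega(y,z)}\quad\text{for all }1\le n\le n_*,\ y\in K_n,\ z\in K_{n-1}.$$
Chain each $x\in U$ through its nearest points in these nets. By (3) and the triangle inequality for $\sqrt\Omega$, we get $\eta_x\le8(1+\sqrt2)\Phi(x)\le20\Phi(x)$.

For $i\in U$ we have $\Gamma_k\ge\mathbb E(\eta_i)_+\ge\sqrt{\Omega(i,o)/7}$. The Gaussian Poincaré inequality thus gives $\operatorname{Var}(\max_U\eta)\le7\Gamma_k^2$. By Paley–Zygmund, $\max_U\eta\ge\Gamma_k/2$ with probability at least $1/32$. This proves (4).

**Step 3.** Draw $x$ from $\mu$. Independently, let each $H_n$ consist of $o$ and $N_n-1$ independent draws from $\mu$. Let $h_n(i)$ be the probability that simple random walk from $i$ visits $x$ strictly before $H_n$, counting time zero. Set
$$\psi_n=\sqrt{\Omega(x,H_n)}\,(2h_n-1)_+,\qquad F=\sum_{n<n_*}2^{n/2}\psi_n .$$
Then $0=F(o)\le F\le F(x)=\Phi(x)$. If $x\notin H_n$ then $\mathcal E(h_n)=1/\Omega(x,H_n)$, and otherwise $\psi_n=0$. In both cases $\|D\psi_n\|_2\le2$.

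The point $x$ and the draws in $H_n$ are exchangeable, and at most one of them is visited strictly first. Hence $\mathbb Eh_n(i)\le1/N_n$. Since $D\psi_n(i)>0$ requires $h_n(i)>1/2$,
$$\Pr\{D\psi_n(i)>0\}\le2/N_n\quad\text{for every }i.$$
Let primes denote an independent copy of the whole construction. Cauchy–Schwarz on the support of $D\psi_n$, followed by Jensen's inequality, gives
$$\mathbb E\langle D\psi_n,D\psi'_l\rangle\le4\sqrt{2/N_n}\quad\text{for all }n,l.$$

Define
$$X_n=\sum_{\max(l,l')=n}2^{(l+l')/2}\langle D\psi_l,D\psi'_{l'}\rangle .$$
The coefficients sum to at most $7\cdot2^n$. So $0\le X_n\le28\cdot2^n$ and $\mathbb EX_n\le56\cdot2^n2^{-2^{n-1}}$. By subadditivity of $D$, we have $\langle DF,DF'\rangle\le\sum_nX_n$. With $\beta=1/448$, telescoping yields
$$\mathbb Ee^{\beta\sum_nX_n}\le1+\sum_n\mathbb E\big[\beta X_ne^{\beta\sum_{l\le n}X_l}\big]\le1+\frac18\sum_{n\ge0}2^ne^{2^n/8}2^{-2^{n-1}}\le C.\tag{5}$$
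The same deterministic bounds give $\|DF\|_2^2\le28\cdot2^{n_*}\le56(1+\log_2k)$. Hence
$$e^{\beta\|DF\|_2^2}\le2k^{1/4}\le2m.\tag{6}$$

**Step 4.** Take $m$ independent copies of $(x,F)$, each conditioned on $\Phi(x)\ge\Gamma_k/40$, and put $\phi_a=F_a/F_a(x_a)$. Then
$$\Gamma_k^2\langle D\phi_a,D\phi_b\rangle\le1600\langle DF_a,DF_b\rangle .$$
Take $c=\beta/1600$. By (4) and (5), each off-diagonal exponential in the lemma has mean at most $50^2C$. By (6), the diagonal terms contribute at most 2 to the average. Some realization therefore satisfies the lemma. ∎

### D.3. Proof of Lemma 3

Given the actions, the tapes are independent marked Poisson processes. The virtual driver $X$ is thus a Markov chain with generator $\mathcal Qh(i)=\sum_j\lambda_{ij}(h_j-h_i)$, run until a stopping time $\tau\le N\ell$. Stationarity of $\rho$ and (A1) give
$$\mathcal E_\lambda(h):=-\sum_i\rho_ih_i\mathcal Qh(i)=\frac12\sum_{i,j}\rho_i\lambda_{ij}(h_i-h_j)^2\ge\frac{\mathcal E(h)}B .$$

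**Step 1.** For $i\neq j$, let $h$ be the probability that $X$ visits $i$ before $j$. Then $\mathcal Qh$ vanishes off $\{i,j\}$, and
$$-\rho_i\mathcal Qh(i)=\rho_j\mathcal Qh(j)=\mathcal E_\lambda(h)=:\chi\ge\frac1{B\Omega(i,j)} .$$
For $g=1+sh$ with $s\ge0$, the process $g(X_t)\exp\{-\int_0^t(\mathcal Qg/g)(X_z)\,dz\}$ is a martingale. Optional stopping gives
$$\mathbb E\exp\{s\chi L_i/(1+s)-s\chi L_j\}\le1+s .$$
Put $\theta=s\chi$ and use $L_i\le\ell$. Then
$$\mathbb Ee^{\theta(L_i-L_j)}\le\exp\{B\Omega(i,j)(\theta+\theta^2\ell)\}\quad\text{for all }\theta\ge0 .$$

If $B\Omega(i,j)\le\ell$, this bound and its counterpart with $i,j$ exchanged show that $L_i-L_j$ has sub-Gaussian norm at most $C\sqrt{\ell\,\Omega(i,j)}$. Otherwise the same follows from $|L_i-L_j|\le\ell$.

We now apply Talagrand's comparison theorem (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). It states that if the increments of a process on $U$ have sub-Gaussian norms at most $K\|\eta_i-\eta_j\|_{L^2}$, then its oscillation exceeds $CK(\mathbb E\max_U\eta+y\max_{i,j\in U}\|\eta_i-\eta_j\|_{L^2})$ with probability at most $2e^{-y^2}$. This proves (i).

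**Step 2.** Since $\sum_ib_i=0$, we can solve $-\rho_i\mathcal Qh(i)=b_i$. Then
$$\mathcal E_\lambda(h)=\langle b,h\rangle\le\|b\|_2\sqrt{t_{\rm rel}\,\mathcal E(h)},$$
so $\mathcal E_\lambda(h)\le Bt_{\rm rel}\|b\|_2^2$. By Dynkin's formula, $\sum_ib_iL_i$ equals $h(X_0)-h(X_\tau)$ plus a martingale evaluated at $\tau$. The square of the first term is at most $B\Omega_*\mathcal E_\lambda(h)$. The martingale has second moment
$$\mathbb E\sum_iL_i\rho_i\sum_j\lambda_{ij}(h_j-h_i)^2\le2\ell\,\mathcal E_\lambda(h).$$
This proves (ii). ∎

### D.4. Proof of Theorem 1

**Step 1: reduction to small errors.** Since $\Omega(i,j)\ge1/\Delta$ for $i\ne j$, Sudakov's inequality and the Gaussian maximal inequality give $c\log N\le\Gamma_N^2\le2\Omega_*\log N$. It follows that
$$\min\{1,\Gamma_N^2/T\}\le C\Gamma_\kappa/\sqrt T.\tag{7}$$
Indeed, (7) is immediate if $\kappa\ge N$. Otherwise $T>N\Omega_*$, so $\Gamma_N^2/T\le2N^{-1/2}(\log N)\sqrt{\Omega_*/T}\le C\Gamma_2/\sqrt T$.

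A period is on-target for a given region with probability at least $p=2^{-\Delta-1}$. Hence $\Pr(\ell<pT/2)\le Ne^{-pT/8}$. For a small constant $\delta\le1/(2B)$, let $\mathcal G$ be the event that $\ell\ge pT/2$ and $\max_{i,j}|L_i-L_j|\le\delta\ell$. Lemma 3(i) and Markov's inequality give $\Pr(\mathcal G^c)\le C\Gamma_N^2/T$. By (7), it suffices to bound the error on $\mathcal G$, where every $L_i\ge\ell/(2B)$.

**Step 2: upper bound.** Label the regions as in Lemma 1. Put $\xi_i=\log(L_i/L_1)$ on $\mathcal G$, and $\xi=0$ elsewhere. Lemma 3(i) gives
$$\mathbb E\xi_j^4\le C\Omega_*^2/T^2,\qquad\mathbb E\max_{j\le k}\xi_j^2\le C\Gamma_k^2/T\quad(k\ge2).$$
Let $a=\log\alpha(\rho e^\xi)-\log\alpha(\rho)$. The $u_i$ are scale invariant and at most one. So on $\mathcal G$ we have $|u_i(\widehat\rho)-u_i(\rho)|\le|\xi_i|+|a|$, and it remains to bound $\mathbb E|a|$.

Put $k_l=2^l\kappa$ and $W_l=\max_{j\le k_l}|\xi_j|+\bar\xi_{k_l}$, where $\bar\xi_k=0$ for $k\ge N$. Call $l$ *good* if $k_l\ge N$ or the hypotheses of Lemma 1(iii) hold at $k_l$. In either case $|a|\le W_l$. Since $M^2\Omega_*/T\le\kappa$, fourth moments give
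$$\Pr(l\text{ is not good})\le C\kappa^2\Big(k_l^{-4}+\sum_{j>k_l}j^{-4}\Big)\le C8^{-l}.$$

A set of $k_l$ regions is covered by $2^{l+1}$ subsets of size at most $\kappa$ with a common point. Pinning $\eta$ there shows that $\Gamma_{k_l}\le2^{l+1}\Gamma_\kappa$. Hence $(\mathbb EW_l^2)^{1/2}\le C2^l\Gamma_\kappa/\sqrt T$. Using the first good $l$ and Cauchy–Schwarz,
$$\mathbb E|a|\le\mathbb EW_0+\sum_{l\ge1}\mathbb E\big[W_l\,\mathbb I(l-1\text{ is not good})\big]\le\frac{C\Gamma_\kappa}{\sqrt T}\sum_{l\ge0}2^l8^{-l/2}.$$
The series converges, which proves the upper bound.

**Step 3: alternatives for the lower bound.** Apply Lemma 2 with $k=\min(\kappa,N)$. Put $\epsilon=c_*\min\{1,\Gamma_k/\sqrt T\}$, where $c_*\le1/2$ and $c_*^2$ is at most the constant $c$ of that lemma. Then $\epsilon M\ge c\sqrt{k-2}$. So $m\le\epsilon M/32$ once $k$ exceeds a constant. For smaller $k$, the number $m$ is bounded, and we keep only $\phi_1$.

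Write $\bar\phi$ for the average of $\phi$ over regions. At least half of the functions kept fall in the same one of the following cases, and we discard the rest.

- (a) $\bar\phi_a\le1/2$. Let $J$ be the set of their peaks $x_a$.
- (b) $\bar\phi_a>1/2$. Let $J=\{o\}$.

Either $|J|=1$ or $|J|\le\epsilon M/32$. In Appendix B, take $\rho^0=100$ on $J$ and $\rho^0=1$ elsewhere, with weights $r_i=1/\rho_i^0$. Market $0$ and the markets $g=\epsilon\phi_a$ satisfy (A1) and (A2). Only a constant fraction of the functions has been lost. So by (1) and Lemma 2, the likelihood ratio of the uniform mixture of the markets $\epsilon\phi_a$ has bounded second moment.

**Step 4: separation of the values.** In each of these markets, every region outside $J$ has $\rho_i\le\max_j\rho_j/60$. Writing $u_*$ for the largest answering rate, we have for $g=\epsilon\phi$
$$V^g=\frac{u_*^g}{100}\cdot\frac{N^{-1}\sum_ie^{\epsilon\phi(i)}}{\max_{j\in J}e^{\epsilon\phi(j)}} .\tag{8}$$
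In case (a), convexity bounds the last ratio by $(1+e^{-\epsilon})/2\le e^{-\epsilon/4}$. In case (b), Jensen's inequality shows that it is at least $e^{\epsilon/2}$. We claim that
$$|\log u_*^g-\log u_*^0|\le\epsilon/8.\tag{9}$$

Suppose first that $|J|\le\epsilon M/32$. Lemma 1(i) gives $q_i\le u_i/(1-u_i)$, so $M\le|J|/(1-u_*)+N/59$. Thus $1-u_*\le2|J|/M\le\epsilon/16$ in both markets, and (9) follows.

Suppose instead that $J=\{x\}$, and consider the market $s\phi$ for $0\le s\le\epsilon$. Let $Y$ be a sum of independent geometric variables with ratios $\rho_j/\rho_x\le1/60$, $j\ne x$. Then $Z_n\propto\rho_x^n\Pr(Y\le n)$. Since $\mathbb EY\le M/59$ and $\operatorname{Var}Y\le M/58$, Chebyshev's inequality gives $\Pr(Y\ge M)\le1/(50M)$. By Lemma 1(i),
$$1-w_x=q_x\frac{1-u_x}{u_x}\le M\frac{\Pr(Y=M)}{\Pr(Y<M)}\le\frac1{49}.$$
Hence $|\partial_s\log u_x|=|\phi(x)-\sum_jw_j\phi(j)|\le1/49$, which again gives (9).

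As $V^0\ge1/200$, equations (8) and (9) yield $|V^g-V^0|\ge c\epsilon$. Now apply (2). ∎

### D.5. Proof of Theorem 2

**Step 1: upper bound.** Use the event $\mathcal G$ from the preceding proof. Since $T\ge C\Gamma_N^2$, Lemma 3(i) now gives
$$\Pr(\mathcal G^c)\le Ne^{-pT/8}+2e^{-cT/\Omega_*}\le C\Omega_*/T .$$
Let $\bar L$ be the average of the $L_i$. Put $\zeta_i=L_i/\bar L-1$ on $\mathcal G$, and $\zeta=0$ elsewhere. On $\mathcal G$ we have $\sum_ib_i\zeta_i=\sum_i(b_i-\bar b)L_i/\bar L$. Lemma 3 therefore gives, for every fixed vector $b$,
$$\mathbb E\Big|\sum_ib_i\zeta_i\Big|\le C\|b\|_2\sqrt{t_{\rm rel}/T},\qquad\mathbb E\zeta_i^2\le C\Omega_*/T.\tag{10}$$

Choose $\delta$ so small that $\xi=\log(1+\zeta)$ satisfies $\|\xi\|_\infty\le1/(4B)$. Put $a(s)=\log\alpha(\rho e^{s\xi})-\log\alpha(\rho)$ for $s\in[0,1]$, so that $|a(s)|\le1/(4B)$. By (A2), (A3) and Lemma 1(i), we have $1/(2B)\le u_i\le e^{-1/B}$. Along the path every $v_j(s)\ge c$, so the coefficients in Lemma 1(ii) satisfy $c_k(s)\le Ck/N$. Now
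$$-a'(s)=\sum_{k\ge1}c_k(s)e^{ka(s)}\sum_iu_i^ke^{sk\xi_i}\xi_i,\qquad|e^{sk\xi_i}\xi_i-\zeta_i|\le Cke^{k/(4B)}\zeta_i^2 .$$
Consequently
$$|a(1)|\le\frac CN\sum_{k\ge1}ke^{k/(4B)}\Big|\sum_iu_i^k\zeta_i\Big|+\frac CN\sum_i\zeta_i^2 .$$
The vector $(u_i^k)_i$ is deterministic and has norm at most $\sqrt Ne^{-k/B}$. By (10),
$$\mathbb E|a(1)|\le C\sqrt{t_{\rm rel}/(NT)}+C\Omega_*/T .$$
Finally, $\widehat V=e^{a(1)}N^{-1}\sum_ir_iu_i(1+\zeta_i)$ on $\mathcal G$. Applying (10) with $b_i=r_iu_i$ proves the upper bound.

**Step 2: lower bound.** Let $\psi$ be a Laplacian eigenvector with eigenvalue $1/t_{\rm rel}$, scaled so that $\sum_i\psi_i^2=N$. Its entries sum to zero. In Appendix B take $\rho^0\equiv1$ and $g=\epsilon\psi$, where $\epsilon^2=t_{\rm rel}/(NT)$. Then $T\mathcal E(g)=1$, so $\mathbb E_0\mathbb L_g^2\le e$ by (1).

The oscillation of $g$ is at most $\sqrt{\Omega_*/T}\le1/B$. Also $u_i^0=M/(M+N-1)\le1-2/B$, and hence $u_i^g\le e^{1/B}u_i^0\le1-1/B$. Both markets therefore satisfy (A1)–(A3). Since $\alpha(e^g)\ge e^{-1/B}/2$,
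$$\frac1N\sum_i\psi_i(u_i^g-u_i^0)=\frac{\alpha(e^g)}N\sum_i\psi_i(e^{\epsilon\psi_i}-1)\ge c\epsilon .$$
Thus $|V^g-V^0|\ge c\epsilon/2$ when $r$ is one of the positive and negative parts of $\psi$. Both are admissible weights, and (2) completes the proof. ∎
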